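# Doubly Robust Estimation of Conditional Treatment Effects: A Classification for Two Scalar Nuisance Functions, and Root-N Thresholds for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that combine several observational data sets often report one treatment coefficient, and want it to remain valid if either of two working models is correct. We determine when this is possible with two real-valued nuisance functions. For a smooth parameter with curved level sets, uniform consistency under either working model forces a locally bilinear estimating function, and no third nuisance function can give the same protection. For a binary treatment, a bounded outcome and an analytic link $g$, a suitable pair of nuisance functions exists if and only if $1/g'$ is a polynomial of degree at most two.

We then quantify the failure of double robustness for binary outcomes. There are $D$ data sets of size $n$, each with its own Hölder nuisance functions and a covariate density on $[0,1]^d$ bounded above and below. Every nondegenerate analytic parametrization has an explicit exponent $t$. With $N=Dn$, a one-shot federated estimator is efficient if $N\le n^{2t/d-\varepsilon}$, while no estimator using the combined data attains the root-$N$ rate uniformly if $N/n^{2t/d}\to\infty$. For fixed $D$ and a sufficiently smooth second nuisance function, the critical smoothness of the first is $d/4$, $d/6$ or $0$.

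**Keywords:** Causal Inference, Double Robustness, Odds Ratio, Minimax Estimation, Multiple Data Sets

## 1 Introduction

When patient records cannot be combined, a natural strategy is to estimate a treatment effect that the data sets share and to let everything else differ between them. In medicine that effect is usually a regression coefficient, such as an adjusted log odds ratio. Because the regression may be wrong, analysts would like a model for treatment assignment to give them a second chance at a valid answer.

Xiong et al. (2021) take this route. Their unrestricted estimator federates the treatment coefficient of an inverse propensity-weighted logistic regression, and they recommend it because of double robustness. The odds ratio is not collapsible, however, so a correct propensity model does not protect this coefficient (see Section 5). Two questions follow. Which conditional effects can be protected by a second working model, and a model for what? When full protection is impossible, how much is lost, and how many heterogeneous data sets can still be combined efficiently?

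Three streams of literature bear on these questions. The first concerns the existence of doubly robust estimators. Robins and Rotnitzky (2001) raise the general problem and show that the propensity score, which works for the identity and log links, fails for the logit link. Chen (2007), Tchetgen Tchetgen et al. (2010) and Tan (2019) recover double robustness for the logit link by modeling treatment among subjects without the outcome. Failure for one pair of nuisance functions therefore does not settle the matter. Robins et al. (2008) introduce a class of functionals with bilinear influence functions, and Rotnitzky et al. (2021) characterize the parameters whose bias has a product form. Chernozhukov et al. (2022) give an affinity criterion for a given orthogonal moment. Convexity as a source of double robustness appears in van der Laan and Robins (2003) and Ying (2024). We assume only that some uniformly consistent estimator exists, and we derive both the bilinear form and the nuisance functions.

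The second stream concerns smoothness thresholds. Root-$n$ estimation has threshold $d/4$ for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). For bilinear functionals, the two smoothness indices must sum to $d/2$ (Robins et al., 2008, 2009), and above this threshold no smoothness of the covariate density is needed (Mukherjee et al., 2017). For the partially linear logistic model, Liu et al. (2021) and Bonvini et al. (2024) study estimators built on the doubly robust score. Mackey et al. (2018) and Jin et al. (2025) study higher-order orthogonality in partially linear regression. We know of no threshold that covers all effect measures and all parametrizations of a two-by-two table.

The third stream is geometric. Fienberg and Gilbert (1970) observe that the tables with a given odds ratio form a doubly ruled surface, and collapsibility is classical in epidemiology (Greenland et al., 1999). We show that double ruling is necessary for double robustness, and that the departure from it determines the smoothness threshold.

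Our first result is a classification. For a smooth parameter with curved level sets and two real-valued nuisance functions, double robustness forces a locally bilinear structure, and triple robustness is impossible (Theorem 1). For a binary treatment and a bounded outcome, the admissible analytic links are those for which $1/g'$ is at most quadratic (Theorem 2). Thus no pair of smooth real-valued nuisance functions protects a probit or complementary log-log coefficient.

Our second result locates the root-$N$ threshold for binary outcomes, under the analytic parametrizations and Hölder conditions of Section 2.3 (Theorems 3 and 4). The upper bound uses two numbers from each data set, sent once. The lower bound allows access to all records. Between full robustness and none there is exactly one intermediate case, with threshold $d/6$. Every analytic link that fails Theorem 2 reaches it through an explicit tilt of the propensity score.

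Section 2 gives the model and Section 3 the estimator. Section 4 states the results, Section 5 applies them to the odds ratio, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model, Assumptions, and Preliminaries

### 2.1 Model Setup

A record consists of covariates $X\in[0,1]^d$ and other variables $Z$, such as a treatment $W$ and an outcome $Y$. Let $p_x$ be the conditional density of $Z$ given $X=x$. An effect measure is a functional $\beta$ of this density, and the model is

$$\beta(p_x)=\beta_0\quad\text{for all }x.\tag{1}$$

Two further real-valued functionals $a,b$ define the nuisance functions $a(p_x)$ and $b(p_x)$.

**Assumption 1 (Smooth Functionals).** *The densities, taken with respect to a finite measure, range over a convex set $\mathcal P$ that is relatively open in $\{p\in L^\infty:\int p=1\}$. The functionals $\beta,a,b$ are infinitely Fréchet differentiable on $\mathcal P$. They have integrable influence functions, which are linearly independent at every $p$.*

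**Assumption 2 (Curvature).** *For every $p$, the form $D^2\beta(p)$ is not identically zero on $\ker D\beta(p)$.*

If this form vanished throughout, the level sets of $\beta$ would locally be hyperplanes, and there would be an unbiased estimating function free of nuisance parameters.

The leading example is a regression coefficient. Write $e=\mathbb P_p(W=1)$ and $\mu_w=\mathbb E_p[Y\mid W=w]$. Under unconfoundedness, $\mu_w(p_x)$ is the conditional mean of the potential outcome $Y(w)$.

**Condition 1 (Link Model).** *Here $Z=(W,Y)$, $W$ is binary, $0<e<1$, and $Y$ is bounded and nondegenerate in each arm. The effect measure is $\beta=g(\mu_1)-g(\mu_0)$, where $g$ is real analytic with $g'>0$ on an open interval containing all the $\mu_w(p)$.*

Model (1) then says that $g(\mathbb E[Y\mid W,X])$ equals $\beta_0W$ plus a function of $X$. Define the *tilted propensity score*

$$r=\log\frac{e}{1-e}+\frac12\log\frac{g'(\mu_0)}{g'(\mu_1)}.\tag{2}$$

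For a binary outcome and the logit link, $r=\operatorname{logit}\mathbb P(W=1\mid Y=0)+\beta/2$.

### 2.2 Robustness on a Single Data Set

Let $X$ be uniform. For a finite set $\mathcal F\subset\mathcal P$, let $\mathcal M_a(\mathcal F)$ consist of the measurable maps $x\mapsto p_x\in\mathcal F$ that satisfy (1) for some $\beta_0$ and for which $a(p_x)$ is constant in $x$. The constant is unknown.

**Definition 1.** The parameter $\beta$ is *robust given $a$* if some sequence of estimators of $\beta_0$ from i.i.d. records is uniformly consistent on $\mathcal M_a(\mathcal F)$ for every finite $\mathcal F$. It is *doubly robust* for $(a,b)$ if it is robust given $a$ and robust given $b$.

This requirement is deliberately weak. It holds whenever an estimator is uniformly consistent under either of two working models that contain the constant functions. No rate or form of estimator is imposed. As in Robins and Ritov (1997), uniformity is what separates robustness from nonparametric smoothing.

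### 2.3 Heterogeneous Data Sets with Binary Outcomes

For binary $W$ and $Y$, encode a record by $Z=(W,WY,(1-W)Y)$ and identify a two-by-two table with the mean of $Z$. Let $\Phi(\theta)\in\mathbb R^3$ be the table with coordinates $\theta=(\beta,a,b)$. Let $\nu(\theta)^\top$ be the first row of $D\Phi(\theta)^{-1}$, and put

$$K_{ij}=\nu^\top\partial_a^i\partial_b^j\Phi,\qquad \sigma^2(\theta)=\operatorname{Var}_\theta(\nu(\theta)^\top Z).$$

The vector $\nu$ is normal to the surface of tables with a given $\beta$. The quantities $K_{20},K_{11},K_{02}$ give its second fundamental form, up to scale.

**Assumption 3 (Parametrization).** *The map $\Phi$ is a real-analytic diffeomorphism from an open box $\Theta$ onto a set of tables with positive cells, and $K_{20}K_{02}-K_{11}^2\ne0$ on $\Theta$.*

Let $\mathcal H(s,\Lambda)$ be the functions on $[0,1]^d$ whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $\Lambda$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

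**Assumption 4 (Sampling and Smoothness).** *There are $D$ independent data sets of $n$ i.i.d. records each, and $N=Dn$. In data set $k$, the covariate density lies between $1/\Lambda$ and $\Lambda$, where $\Lambda\ge1$. The table at $x$ is $\Phi(\theta_k(x))$, where*

$$\theta_k(x)=(\beta_0,a_k(x),b_k(x))\in\Theta_0,\qquad a_k\in\mathcal H(s_a,\Lambda),\quad b_k\in\mathcal H(s_b,\Lambda).$$

*Here $s_a,s_b>0$, and $\Theta_0\subset\Theta$ is a fixed compact box with nonempty interior.*

Only $\beta_0$ is shared. This is a nonparametric version of the unrestricted model of Xiong et al. (2021).

Define the *order* $q_a$ to be $2$ if $K_{20}\not\equiv0$, to be $3$ if $K_{20}\equiv0$ and $K_{30}\not\equiv0$, and to be $\infty$ otherwise. Define $q_b$ symmetrically, and set

$$t=\min\{q_as_a,\;q_bs_b,\;s_a+s_b\}.\tag{3}$$

No orders between $3$ and $\infty$ are needed: Lemma 3 shows that $q_a=\infty$ exactly when the curves $a\mapsto\Phi(\beta,a,b)$ are straight.

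## 3 A Federated Estimator

Each data set divides $[0,1]^d$ into cubes of side $h$, estimates $\beta_0$ in each cube, and reports a weighted sum.

### 3.1 Estimation Within a Cube

Rescale the covariates in a cube to $U\in[0,1]^d$. Let $\pi(u)$ list the monomials of degree at most $\lceil\max(s_a,s_b)\rceil-1$, and let $\Pi(u)$ be the block-diagonal matrix with blocks $1,\pi(u),\pi(u)$. Then $\theta_\vartheta(u)=\Pi(u)^\top\vartheta$ has a constant first coordinate and polynomial second and third coordinates. Define

$$\psi(z,u,\vartheta)=\Pi(u)\,D\Phi(\theta_\vartheta(u))^{-1}\{z-\Phi(\theta_\vartheta(u))\}.\tag{4}$$

Given $m$ records, let the *crude fit* $\bar\theta$ minimize $|\Phi(\theta)-\bar Z|$ over $\Theta_0$, and let $\bar\vartheta$ represent the constant function $\bar\theta$. Fix a small radius $\epsilon_0$, depending only on the model constants. If $\sum_i\psi(Z_i,U_i,\vartheta)=0$ has exactly one root within $\epsilon_0$ of $\bar\vartheta$, let $T_m$ be its first coordinate. Otherwise let $T_m$ be the first coordinate of $\bar\theta$.

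We remove the small-sample bias by a generalized jackknife (Schucany et al., 1972). Suppose $2^J$ divides $m$. Let $T^{(j)}$ average $T_{m/2^j}$ over $2^j$ disjoint blocks, and put

$$T=\sum_{j=0}^J\lambda_jT^{(j)},\qquad \sum_j\lambda_j=1,\qquad \sum_j\lambda_j2^{jl}=0\quad(l=1,\dots,J).\tag{5}$$

The $\lambda_j$ solve a nonsingular Vandermonde system.

### 3.2 Federation

Suppose cube $Q$ of some data set contains $n_Q$ records. Use the first $\lceil\sqrt{n_Q}\rceil$ for a crude fit $\bar\theta_Q$. Let $m_Q$ be the largest multiple of $2^J$ not exceeding the number left, and compute $T_Q$ from (5) on $m_Q$ of the remaining records. Put $w_Q=m_Q/\sigma^2(\bar\theta_Q)$, omitting cubes with $m_Q=0$.

Each data set sends $\sum_Qw_QT_Q$ and $\sum_Qw_Q$. Summing over the cubes of all data sets gives

$$\hat I=\sum_Qw_Q,\qquad\hat\beta^{\rm fed}=\hat I^{-1}\sum_Qw_QT_Q.$$

## 4 Main Results

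### 4.1 The Structure of Double Robustness

**Theorem 1 (Classification).** *Suppose Assumptions 1 and 2 hold and $\beta$ is doubly robust for $(a,b)$.*

1. *The joint level sets of $(\beta,a)$ and of $(\beta,b)$ are convex.*
2. *For every $p^\circ\in\mathcal P$ there are integrable functions $H_{00},H_{10},H_{01},H_{11}$ of $Z$, and smooth strictly monotone relabelings $A=A(a)$ and $B=B(b)$, such that all $p$ near $p^\circ$ with $\beta(p)=\beta(p^\circ)$ satisfy*
$$\mathbb E_pH_{ij}=w(p)A^iB^j\quad(i,j\in\{0,1\}),\qquad w(p)\neq0.\tag{6}$$
3. *Let $c$ be another smooth functional with an integrable influence function. If at some $p$ both $(\beta,a,c)$ and $(\beta,b,c)$ have linearly independent influence functions, then $\beta$ is not robust given $c$.*

*Conversely, if $Z$ takes finitely many values, statement 1 implies double robustness.*

Equation (6) says that the matrix $(\mathbb E_pH_{ij})$ has rank one. So each level set of $\beta$ lies locally on a quadric, and $a$ and $b$ label its two rulings. For any working values $\tilde A,\tilde B$,

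$$\mathbb E_p\big[H_{11}-\tilde AH_{01}-\tilde BH_{10}+\tilde A\tilde BH_{00}\big]=w(p)(A-\tilde A)(B-\tilde B).$$

The familiar product-form bias is therefore forced by consistency alone. Statement 3 does not conflict with multiply robust methods, which use several models for one nuisance function or require several models to be correct together.

The same argument classifies averaged effects.

**Proposition 1 (Averaged Effects).** *Drop (1), and apply Definition 1 to the target $\mathbb E\beta(p_X)$. Suppose Assumption 1 holds, with independence required only for $a$ and $b$, and $D^2\beta(p)\ne0$ for every $p$. If the target is doubly robust for $(a,b)$, then near every $p^\circ$ there are $H_{ij},A,B,w$ as in Theorem 1 and constants $C_{ij}$ such that*

$$\mathbb E_pH_{ij}-C_{ij}\,\beta(p)=w(p)A^iB^j.$$

Thus $\beta(p)$ is a generalized eigenvalue of a two-by-two matrix of conditional means. The class of Robins et al. (2008) corresponds to the case in which only $C_{11}$ is nonzero.

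### 4.2 Link Functions

**Theorem 2 (Doubly Robust Links).** *Suppose Condition 1 holds, with $\mathcal P$ as in Assumption 1.*

1. *The coefficient $\beta$ is doubly robust for some pair $(a,b)$ satisfying Assumption 1 if and only if $1/g'$ is a polynomial of degree at most two.*
2. *In that case $(\mu_0,r)$ is such a pair. Locally on each level set of $\beta$, it is the only one, up to order and relabeling.*
3. *The coefficient $\beta$ is robust given the propensity score $e$ if and only if $1/g'$ is a polynomial of degree at most one.*

The links in statement 1 include the identity, log, logit and reciprocal links. The criterion is the one that defines the canonical links of Morris's (1982) exponential families with quadratic variance function. It excludes the probit and complementary log-log links. Statement 3 is a version for arbitrary estimators of the obstruction found by Robins and Rotnitzky (2001).

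### 4.3 The Root-N Threshold

Let $I=n\sum_k\mathbb E_k[\sigma^{-2}(\theta_k(X))]$. This is the semiparametric information for $\beta_0$ in the combined data at interior points of the model. Indeed, at each $x$ the inverse information of the three-parameter multinomial family has $(\beta,\beta)$ entry $\sigma^2$, and $a_k,b_k$ can be perturbed in any smooth direction.

**Theorem 3 (Efficient One-Shot Federation).** *Suppose Assumptions 3 and 4 hold, and $N\le n^{2t/d-\varepsilon}$ for a fixed $\varepsilon>0$. Take $\eta=\varepsilon d/(4t)$, $h=1/\lceil n^{(1-\eta)/d}\rceil$, and a fixed integer $J\ge t/(d\eta)$. Along any sequence of distributions in the model with $n\to\infty$,*

$$\hat I^{1/2}(\hat\beta^{\rm fed}-\beta_0)\xrightarrow{d}\mathcal N(0,1),\qquad \hat I/I\xrightarrow{p}1.$$

**Theorem 4 (Lower Bound for the Combined Data).** *Suppose Assumptions 3 and 4 hold. There is $c>0$ such that, whenever $N\ge n^{2t/d}$, every estimator based on all $N$ records satisfies*

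$$\sup\ \mathbb P\Big(|\hat\beta-\beta_0|\ge c\,(Nn)^{-t/(2t+d)}\Big)\ge\frac13,\tag{7}$$

*where the supremum is over the model. If $t=q_as_a$, this remains true when all the $b_k$ equal one unknown constant. If in addition $b$ is the propensity score, it remains true when they equal a suitable known constant.*

Since

$$(Nn)^{-t/(2t+d)}=N^{-1/2}\big(N/n^{2t/d}\big)^{d/(4t+2d)},$$

the root-$N$ rate is unattainable if $N/n^{2t/d}\to\infty$. The two theorems identify the exponent of the critical number of data sets, $D=n^{2t/d-1}$. For fixed $D$, the boundary is $t=d/2$. If $s_b$ is large, the critical value of $s_a$ is $d/(2q_a)$, which is $d/4$, $d/6$ or $0$.

**Proposition 2 (Orders for Link Models).** *Suppose Condition 1 holds with binary $Y$. Let $a=g(\mu_0)$, and let $b$ be any functional for which $\Phi$ is an analytic diffeomorphism on $\Theta$. Then the determinant condition in Assumption 3 holds and $q_b=\infty$. If $r$ is not a function of $(\beta,b)$, then $q_a=2$. If it is, then $q_a=\infty$ when $1/g'$ is a polynomial of degree at most two, and $q_a=3$ otherwise.*

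**Table 1: The Exponent $t$ When $a=g(\mu_0)$**

| Link | $b$ = propensity score $e$ | $b$ = tilted score $r$ |
|---|---|---|
| Identity, log | $s_a+s_b$ | $s_a+s_b$ |
| Logit | $\min(2s_a,\ s_a+s_b)$ | $s_a+s_b$ |
| Probit, complementary log-log | $\min(2s_a,\ s_a+s_b)$ | $\min(3s_a,\ s_a+s_b)$ |

**Remark 1.** The two columns are different assumptions about the population. When the baseline risk is rough, smoothness of $e$ does not generally imply smoothness of $r$. Proposition 2 says that $r$ is the most valuable function to know to be smooth, and that no analytic choice of $b$ improves on the last column.

## 5 Application to the Federated Odds Ratio

A simple example shows that weighting does not protect a logistic coefficient. Let $W$ be a fair coin and $X$ uniform on $[0,1]$. Let the baseline risk be $1/5$ on $[1/4,3/4]$ and $4/5$ elsewhere, with conditional odds ratio $4$. Fit a logistic regression on $(1,W,X)$ with the true, constant, inverse propensity weights. By symmetry the limiting slope on $X$ is zero. The fitted odds ratio therefore converges to the marginal one, $49/19$.

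This is the known noncollapsibility bias (Gail et al., 1984). It does not affect the results of Xiong et al. (2021) for correctly specified models. Theorem 2 shows that changing the estimator cannot restore robustness given the propensity score. The next result gives the exact cost.

**Proposition 3 (Minimax Rate for the Odds Ratio).** *Let $\beta$ be the log odds ratio, $a$ the baseline log odds, and $b$ the propensity score. Suppose Assumption 4 holds with $n\ge2$ and $s_b\ge s_a=s$. If $s>1$, suppose also that the covariate densities lie in $\mathcal H(s,\Lambda)$. The minimax root mean squared error is of order*

$$N^{-1/2}+(Nn)^{-2s/(4s+d)},$$

*and a one-shot estimator attains it. The order is unchanged if the propensity score is known to equal a given constant in the interior of its range.*

So randomization gives no better rate than an unknown propensity score as rough as the baseline risk.

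For an illustration of Table 1, take $d=10$, $s_a=2$ and $s_b=8$. With a smooth propensity score, a risk difference can be federated efficiently over $n^{1-\varepsilon}$ data sets, while an odds ratio cannot be estimated at the root-$n$ rate uniformly even in one randomized trial. With a smooth tilted score, an odds ratio can be federated over $n^{1-\varepsilon}$ data sets and a probit coefficient over $n^{1/5-\varepsilon}$. These exponents cannot be improved.

## 6 Conclusion

For a smooth, curved conditional effect with two real-valued nuisance functions, double robustness requires doubly ruled level sets, and the rulings determine what must be modeled. For binary outcomes, the bending of the nuisance curves determines how many heterogeneous data sets can be combined efficiently. One-shot federation reaches the same critical exponent as the combined data.

The classification does not cover vector-valued nuisance functions. The estimator uses known smoothness indices, and Theorems 3 and 4 leave a window of width $n^{o(1)}$ at the threshold. Beyond the threshold, we have shown that (7) is the exact rate only in the setting of Proposition 3.

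## Appendix A Proofs

Constants $c,C>0$ depend only on the fixed model and tuning constants, and may change between lines.

### A.1 Two Lemmas

The first lemma uses the random-assignment argument of Robins and Ritov (1997).

**Lemma 1.** *Suppose $\beta$ is robust given $a$. If $p_1,\dots,p_L$ share their values of $\beta$ and $a$, then every mixture $\bar p=\sum_j\alpha_jp_j$ has that value of $\beta$. For the averaged target of Proposition 1, if the $p_j$ share their value of $a$, then $\beta(\bar p)=\sum_j\alpha_j\beta(p_j)$.*

*Proof.* Divide $[0,1]^d$ into $n^3$ sets of equal volume. Assign $p_j$ to each set with probability $\alpha_j$, independently. Every realization lies in $\mathcal M_a(\{p_1,\dots,p_L,\bar p\})$, as does the constant map $p_x\equiv\bar p$.

Given that no two of the $n$ records share a set, the two experiments have the same law. Their total variation distance is thus at most $1/n$. Uniform consistency forces their targets to have the same limit. In the averaged case, the random target tends to $\sum_j\alpha_j\beta(p_j)$ by the law of large numbers. ∎

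For the second lemma, let $\mathcal O$ be a convex, relatively open subset of a closed affine hyperplane, not through the origin, of a Banach space. For smooth $f$ on $\mathcal O$, let $\dot f_p$ be the continuous linear functional that agrees with $Df(p)$ on directions in the hyperplane and vanishes at $p$.

Let $F,a,b$ be smooth, with $\dot F_p,\dot a_p,\dot b_p$ independent. Let $\Sigma$ be a level set of $F$, and suppose $D^2F(p)$ is nonzero on $\mathcal T_p=\ker DF(p)$ for all $p\in\Sigma$. An *$a$-fiber* is a level set of $a$ within $\Sigma$.

**Lemma 2.**

*(i) Suppose the convex hull of each $a$-fiber lies in $\Sigma$. Then each $a$-fiber $\Gamma$ is convex. For $p\in\Gamma$, the form $D^2F(p)$ vanishes on $\mathcal T_p\cap\ker Da(p)$, and the annihilator of $\Gamma$ is $\operatorname{span}(\dot F_p,\dot a_p)$. This part does not involve $b$.*

*(ii) Suppose the same also holds for $b$. Then*

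$$D^2F(p)[v,v]=2\kappa(p)\,Da(p)[v]\,Db(p)[v]\quad(v\in\mathcal T_p),\qquad\kappa(p)\ne0.\tag{8}$$

*Near any $p^\circ\in\Sigma$, there are $H_{ij}$ in the linear span of the $\dot F_p$ and smooth strictly monotone $A(a),B(b)$ such that $\langle H_{ij},p\rangle=w(p)A^iB^j$ on $\Sigma$, with $w\ne0$.*

*Proof of (i).* For $p,p',p''\in\Gamma$, the function $F$ is constant on the triangle they span. Differentiating at $p$ gives

$$DF(p)[p'-p]=0,\qquad D^2F(p)[p'-p,p''-p]=0.$$

So the closed span $\mathcal S$ of $\Gamma-p$ lies in $\mathcal T_p$, and $D^2F(p)$ vanishes on it. It contains the tangent space $\mathcal T_p\cap\ker Da(p)$ of $\Gamma$, which has codimension one in $\mathcal T_p$. Since $D^2F(p)$ is nonzero on $\mathcal T_p$, the space $\mathcal S$ equals that tangent space.

The space $\mathcal S$ is the same for every $p\in\Gamma$. By the implicit function theorem, $\Gamma$ is locally a graph over $p+\mathcal S$. It also lies in $p+\mathcal S$, so it is relatively open in the convex set $(p+\mathcal S)\cap\mathcal O$. It is relatively closed by continuity, and hence equals that set. All three claims follow.

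*Proof of (ii).* The form $D^2F(p)$ vanishes on the two distinct hyperplanes $\ker Da$ and $\ker Db$ of $\mathcal T_p$. Writing $\mathcal T_p$ as their intersection plus one direction from each gives (8).

The rest is the classical construction of a doubly ruled quadric from three skew lines, carried out in the dual space. Let $\mathcal V_a$ and $\mathcal W_b$ be the two-dimensional annihilators of the fibers. By the inverse function theorem, there is a smooth family $p(a,b)\in\Sigma$ through $p^\circ$, with labels $(a,b)$ ranging over a small rectangle. Put $\nu(a,b)=\dot F_{p(a,b)}\in\mathcal V_a\cap\mathcal W_b$. Subscripts on $\nu$ and $p$ denote derivatives.

Differentiate $\langle\nu,p\rangle=0$, and use $\langle\nu,p_a\rangle=\langle\nu,p_b\rangle=0$ and (8). This gives

$$\langle\nu_a,p\rangle=\langle\nu_b,p\rangle=\langle\nu_a,p_a\rangle=\langle\nu_b,p_b\rangle=0,$$
$$\langle\nu_a,p_b\rangle=\langle\nu_b,p_a\rangle=-\langle\nu_{ab},p\rangle=\kappa.$$

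Pairing a linear relation with $p$, $p_b$ and $p_a$ in turn shows that $\nu,\nu_a,\nu_b,\nu_{ab}$ are independent. In particular $\mathcal V_a=\operatorname{span}(\nu,\nu_b)$. The difference quotients of $\nu,\nu_b$ in $a$ approach $\nu_a,\nu_{ab}$. After shrinking the rectangle, $\mathcal V_a\cap\mathcal V_{a'}=\{0\}$ whenever $a\ne a'$.

Fix distinct $a_1,a_2,a_3$, and let $\mathcal E=\mathcal V_{a_1}\oplus\mathcal V_{a_2}$. The vectors $\nu(a_1,b)$ and $\nu(a_2,b)$ span $\mathcal W_b$. Hence $\mathcal E$ contains every $\nu(a,b)$, and so every $\mathcal V_a$. The space $\mathcal V_{a_3}$ is the graph of an isomorphism from $\mathcal V_{a_1}$ to $\mathcal V_{a_2}$. We may therefore identify $\mathcal E$ with the $2\times2$ matrices so that $\mathcal V_{a_1}$ has second row zero, $\mathcal V_{a_2}$ has first row zero, and $\mathcal V_{a_3}$ has equal rows.

Since $\mathcal W_b$ meets all three spaces nontrivially, $\mathcal W_b=\{x\,v(b)^\top:x\in\mathbb R^2\}$, where $v(b)^\top$ is the first row of $\nu(a_1,b)$. Thus $\nu(a,b)=x(a,b)v(b)^\top$, and $v,v'$ are independent.

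For fixed $a$, the determinant is a quadratic form on the plane $\mathcal V_a$. It vanishes on the infinitely many lines spanned by the $\nu(a,b)$, so it vanishes identically. Consequently

$$0=\det\nu_b=\det[\partial_bx,\,x]\,\det[v,\,v'],$$

and the direction of $x$ does not depend on $b$. That direction has nonzero derivative in $a$, because $\nu$ and $\nu_a$ are independent.

After linear changes of coordinates and further shrinking, $x\propto(1,-A(a))$ and $v\propto(1,-B(b))$ with $A',B'\neq0$. Name the four matrix units so that

$$\nu\propto H_{11}-AH_{01}-BH_{10}+ABH_{00}.$$

Then

$$\mathcal V_a=\operatorname{span}(H_{11}-AH_{01},\,H_{10}-AH_{00}),\qquad \mathcal W_b=\operatorname{span}(H_{11}-BH_{10},\,H_{01}-BH_{00}).$$

Every $p\in\Sigma$ with labels $(a,b)$ is annihilated by both spaces. This gives the identity with $w(p)=\langle H_{00},p\rangle$. If $w(p^\circ)$ were zero, all of $\mathcal E$ would annihilate $p^\circ$, contradicting $\langle\nu_{ab},p^\circ\rangle\ne0$. So $w\ne0$ near $p^\circ$. ∎

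### A.2 Proof of Theorem 1 and Proposition 1

Lemma 1 verifies the hypotheses of Lemma 2 with $F=\beta$ and $\mathcal O=\mathcal P$. This proves statements 1 and 2.

If $\beta$ were robust given $c$, the form (8) would vanish on $\mathcal T_p\cap\ker Dc(p)$. That hyperplane would lie in the union of $\ker Da(p)$ and $\ker Db(p)$, and hence in one of them. This contradicts the independence in statement 3.

For the converse, convexity implies that the marginal law of $Z$ has effect $\beta_0$ under $\mathcal M_a(\mathcal F)$ and $\mathcal M_b(\mathcal F)$. That law lies in the compact set $\operatorname{conv}\mathcal F\subset\mathcal P$. For finite-valued $Z$, applying $\beta$ to the empirical law is therefore uniformly consistent.

For Proposition 1, apply Lemma 2 to $F(p,y)=\beta(p)-y$ on $\mathcal P\times\mathbb R$, with $\Sigma$ the graph of $\beta$. The derivatives of $F,a,b$ are independent, and the Hessian of $F$ on the tangent space is $D^2\beta(p)$. The second part of Lemma 1 gives the convex hull condition. Finally, elements of the span of the $\dot F$ have the form $(p,y)\mapsto\mathbb E_pH-Cy$. ∎

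### A.3 Proof of Theorem 2

On a level set of $\beta$ we have $\mu_1=\varphi(\mu_0)$, where $\varphi=\varphi_\beta=g^{-1}(g(\cdot)+\beta)$. Also $r=\operatorname{logit}e+\frac12\log\varphi'(\mu_0)$. Since the $\mu_w$ are ratios of linear functionals,

$$D^2\mu_1=-\frac{2D\mu_1\,De}{e},\qquad D^2\mu_0=\frac{2D\mu_0\,De}{1-e}.$$

On the tangent space of the level set, $D\mu_1=\varphi'D\mu_0$. Hence, on that space,

$$D^2\{\mu_1-\varphi(\mu_0)\}=-2\varphi'D\mu_0\Big\{\frac{De}{e(1-e)}+\frac{\varphi''}{2\varphi'}D\mu_0\Big\}=-2\varphi'\,D\mu_0\,Dr.\tag{9}$$

There $D^2\beta$ is a nonzero multiple of (9). The derivatives of $e,\mu_0,\mu_1$ are independent, so Assumption 2 holds.

Put $y=(\varphi')^{-1/2}$. The vector of linear functionals $(1-e,\ (1-e)\mu_0,\ e,\ e\mu_1)$ equals

$$(1-e)\,\big(1,\ \mu_0,\ \exp(r)\,y(\mu_0),\ \exp(r)\,(y\varphi)(\mu_0)\big).\tag{10}$$

*Necessity and uniqueness.* Suppose $\beta$ is doubly robust for $(a,b)$. Comparing (8) with (9) shows that, locally and after possibly exchanging $a$ and $b$, we have $Da\propto D\mu_0$ and $Db\propto Dr$ on the tangent spaces. This proves uniqueness in statement 2.

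By the proof of Lemma 2(i), through each $p$ there is an open line segment in its $b$-fiber along which $\mu_0$ varies. Both $\beta$ and $r$ are constant along it. Its image (10) is a segment, and remains one after division by the first coordinate. So $y$ and $y\varphi$ are locally affine, and $\varphi_\beta$ is locally a Möbius map, that is, a ratio of affine functions.

This holds for $(\beta,\mu_0)$ in an open set. Therefore $\varphi_\delta=\varphi_\beta^{-1}\circ\varphi_{\beta+\delta}$ is Möbius on a fixed interval for all small $\delta$. Möbius maps satisfy $2\varphi'\varphi'''=3(\varphi'')^2$. Differentiating this identity at $\delta=0$, where $\varphi_0$ is the identity and $\partial_\delta\varphi_\delta=1/g'$, gives $(1/g')'''=0$ on that interval. Analyticity extends this to the whole domain.

*Sufficiency.* If $1/g'$ is at most quadratic, $\varphi_\beta$ is the flow of a Riccati equation, and hence is Möbius. Then $y$ and $y\varphi$ are affine. By (10), the level sets of $(\beta,r)$ are cut out by linear equations, so they are convex. The level sets of $(\beta,\mu_0)$ fix both means and are also convex. Under either submodel, the marginal law of $Z$ therefore has effect $\beta_0$. The estimator $g(\bar Y_1)-g(\bar Y_0)$, based on the two arm means, is uniformly consistent.

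*Statement 3.* If $\beta$ is robust given $e$, Lemmas 1 and 2(i) show that (9) vanishes when $De=0$. So $\varphi_\beta''=0$ on an open set of $(\beta,\mu_0)$. Composing and differentiating as above gives $(1/g')''=0$. Conversely, if $1/g'$ is affine, so is $\varphi_\beta$. Then $r-\operatorname{logit}e$ depends only on $\beta$, and the sufficiency argument applies. ∎

### A.4 Proof of Proposition 2

**Lemma 3.** *Under Assumption 3, $q_a=\infty$ if and only if every curve $a\mapsto\Phi(\beta,a,b)$ is straight.*

*Proof.* If the curves are straight, all their derivatives are parallel to $\Phi_a$, and so are orthogonal to $\nu$. Conversely, suppose $K_{20}\equiv0$. Then $\Phi_{aa}=u\Phi_a+v\Phi_b$ for smooth functions $u,v$. Differentiating in $a$ and pairing with $\nu$ gives $K_{30}=vK_{11}$. Assumption 3 makes $K_{11}$ nonzero. So $K_{30}\equiv0$ implies that $\Phi_{aa}$ is parallel to $\Phi_a$. ∎

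This is an affine form of the Beltrami–Enneper theorem on asymptotic curves.

For the proposition, differentiate $\beta(\Phi(\theta))=\beta$ twice. This shows that $K_{20},K_{11},K_{02}$ are the entries of $-D^2\beta$ in the basis $\Phi_a,\Phi_b$. We have $\partial_a\mu_0\neq0$ and $\partial_b\mu_0=0$. Also $\partial_br\ne0$, because $(\beta,\mu_0,r)$ is a coordinate system.

By (9), $K_{02}=0$, $K_{11}\ne0$, and $K_{20}$ is a nonzero multiple of $\partial_ar$. This proves the determinant condition and the criterion for $q_a=2$. The $b$-curves keep both means fixed, so they are straight.

If $\partial_ar\equiv0$, the $a$-curves are given by (10) with $r$ fixed. By Section A.3, they are all straight exactly when $1/g'$ is at most quadratic. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 3

By symmetry assume $s_a\le s_b$, and write $q=q_a$. Then $t=\min(qs_a,s_a+s_b)$. Fix a cube of one data set, and let $\theta(u)$ be the true parameter in rescaled coordinates. Expectations in Steps 1 and 2 are conditional on falling in the cube. All bounds are uniform over cubes and over the model.

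The density of $U$ lies in $[\Lambda^{-2},\Lambda^2]$. Thus the block-diagonal matrix $G=\mathbb E[\Pi\Pi^\top]$ has eigenvalues in $[c,C]$. Let $\vartheta^c$ represent the constant $\theta(0)$, and let $\mathcal B$ be the closed ball of radius $3\epsilon_0$ around it. Take $\epsilon_0$ small enough that every $\theta_\vartheta$ with $\vartheta\in\mathcal B$ takes values in a fixed compact box inside $\Theta$.

**Step 1: the population root has bias $O(h^t)$.** Define

$$R(\theta,\theta')=D\Phi(\theta')^{-1}\{\Phi(\theta)-\Phi(\theta')\}-(\theta-\theta').$$

Then $R=O(|\theta-\theta'|^2)$, and its first derivatives are $O(|\theta-\theta'|)$. The mean of (4) is

$$\Psi(\vartheta)=\mathbb E\big[\Pi\{\theta-\theta_\vartheta+R(\theta,\theta_\vartheta)\}\big].$$

So $\nabla\Psi(\vartheta)=-G+O(\|\theta-\theta_\vartheta\|_\infty)$. For small $\epsilon_0$ and $h$, the map $\vartheta\mapsto\vartheta+G^{-1}\Psi(\vartheta)$ is $\frac14$-Lipschitz on $\mathcal B$.

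Let $\vartheta^\circ$ collect $\beta_0$ and the Taylor polynomials of the two nuisance functions. Their errors are $O(h^{s_a})$ and $O(h^{s_b})$. Also $|\vartheta^\circ-\vartheta^c|\le Ch$ and $|\Psi(\vartheta^\circ)|\le Ch^{s_a}$. The contraction theorem gives a root $\vartheta^*$ within $Ch^{s_a}$ of $\vartheta^\circ$.

Put $\delta=\theta-\theta_{\vartheta^*}=(\delta_\beta,\delta_a,\delta_b)$, and let

$$\epsilon=\|\delta\|_\infty\le Ch^{s_a},\qquad\epsilon'=|\delta_\beta|+\|\delta_b\|_\infty.$$

Write $\theta'=\theta_{\vartheta^*}(u)$ and $\theta''=\theta'+(0,\delta_a,0)$. The derivative bound gives $|R(\theta,\theta')-R(\theta'',\theta')|\le C\epsilon\epsilon'$.

If $q<\infty$, Taylor's theorem shows that the $\beta$-component of $R(\theta'',\theta')$ is $O(\epsilon^q)$ and its $b$-component is $O(\epsilon^2)$. If $q=\infty$, both components vanish, since by Lemma 3 the chord $\Phi(\theta'')-\Phi(\theta')$ is parallel to $\Phi_a(\theta')$. With $\iota=\mathbf 1\{q<\infty\}$ and $\epsilon^\infty=0$, we obtain

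$$\|R_\beta\|_\infty\le C(\epsilon^q+\epsilon\epsilon'),\qquad\|R_b\|_\infty\le C(\iota\epsilon^2+\epsilon\epsilon').\tag{11}$$

The first equation in $\Psi(\vartheta^*)=0$ gives $|\delta_\beta|\le\|R_\beta\|_\infty$. The last block is $\mathbb E[\pi(\delta_b+R_b)]=0$. Here $\delta_b$ is a polynomial plus $O(h^{s_b})$, and projection onto the polynomials is bounded in the supremum norm. So $\|\delta_b\|_\infty\le C(h^{s_b}+\|R_b\|_\infty)$.

Adding the two bounds and absorbing $C\epsilon\epsilon'$ gives $\epsilon'\le C(h^{s_b}+\iota\epsilon^2)$. Substitute this into (11), and recall that $q\le3$ when it is finite. The first coordinate $\beta^*$ of $\vartheta^*$ then satisfies

$$|\beta^*-\beta_0|\le C(\epsilon^q+\epsilon h^{s_b}+\iota\epsilon^3)\le Ch^t.\tag{12}$$

**Step 2: the jackknife estimates $\beta^*$ almost without bias.** We use the expansion method of Bhattacharya and Ghosh (1978). Let $k=2J+1$. Let $S_i$ list $Z_i$ and all $\vartheta$-derivatives of $\psi(Z_i,U_i,\cdot)$ at $\vartheta^*$ of orders $0,\dots,k$. Put $\xi=\bar S-\mathbb ES$. The $S_i$ are bounded, so $\mathbb E|\xi|^j\le C_jm^{-j/2}$ for every $j$.

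Let $\hat\Psi$ be the sample mean of (4). Its second derivatives are bounded, so on $\mathcal B$,

$$\|\nabla\hat\Psi+G\|\le C(\epsilon_0+|\xi|+h^{s_a}).$$

Choose $\epsilon_0$ small, and suppose $|\xi|$ and $h$ are below small constants. Then $\hat\Psi$ is injective on $\mathcal B$ with Lipschitz inverse, and has a root $\hat\vartheta$ with $|\hat\vartheta-\vartheta^*|\le C|\xi|$. The crude fit satisfies $|\bar\vartheta-\vartheta^c|\le C(|\xi|+h^{\min(s_a,1)})$. Hence $\hat\vartheta$ is the root selected in Section 3.1.

The coefficients of the degree-$k$ Taylor polynomial of $\hat\Psi$ at $\vartheta^*$ are determined by $\mathbb ES+\xi$. At $\xi=0$, its constant term vanishes and its linear term has a uniformly bounded inverse. By the implicit function theorem, it has a root $\vartheta^*+\gamma(\xi)$, where $\gamma(0)=0$ and the derivatives of $\gamma$ are uniformly bounded near zero. At this root $\hat\Psi=O(|\xi|^{k+1})$. Therefore

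$$T_m=\beta^*+P(\xi)+O(|\xi|^{k+1}),\tag{13}$$

where $P$ is a polynomial with no constant term and with bounded coefficients that do not depend on $m$. When $|\xi|$ is not small, (13) holds because all its terms are bounded.

The expectation of a nonconstant monomial in $\xi$ is a polynomial in $1/m$ with no constant term. So

$$\mathbb ET_m=\beta^*+\sum_{l=1}^Jc_lm^{-l}+O(m^{-J-1}),$$

and (5) gives $\mathbb ET=\beta^*+O(m^{-J-1})$.

The linear part of $P$ is the sample mean of the first coordinate of $-\nabla\Psi(\vartheta^*)^{-1}\psi(Z,U,\vartheta^*)$. As $h\to0$, this coordinate equals $\nu(\theta(0))^\top\{Z-\Phi(\theta(0))\}+o(1)$ uniformly. Each $T^{(j)}$ has the same linear part, with a remainder of order $1/m$ in $L^4$. Combining with (12), as $m\to\infty$ and $h\to0$,

$$|\mathbb ET-\beta_0|\le C(h^t+m^{-J-1}),\quad m\operatorname{Var}T=\sigma^2(\theta(0))+o(1),\quad\mathbb E(T-\mathbb ET)^4\le Cm^{-2}.\tag{14}$$

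**Step 3: federation.** Since $N\ge n$, we have $\eta<1/2$. Each cube has expected count of order $n^\eta$, and the total number of cubes is polynomial in $n$. Chernoff's and Hoeffding's inequalities show that, with probability tending to one, every $m_Q$ is $1+o(1)$ times its expected cube count, and every $\bar\theta_Q$ is within $o(1)$ of the parameter throughout its cube. The function $\sigma^2$ is continuous and positive on $\Theta_0$. Hence $\hat I/I\to1$ in probability, and $I\asymp N$.

Condition on cube memberships and on the records used for the weights. The $T_Q$ are then independent and satisfy (14). On the event above, $\sum_Qw_QT_Q$ has conditional variance $\hat I(1+o(1))$. Its Lyapunov ratio is at most $C\sum_Qm_Q^2/N^2\le Cn^\eta/N\to0$.

Finally, $N$ times the squared conditional bias of $\hat\beta^{\rm fed}$ is at most

$$CN\big(h^{2t}+n^{-2\eta(J+1)}\big)\le C\big(n^{-\varepsilon/2}+n^{-\varepsilon}\big)\to0.$$

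Lyapunov's theorem completes the proof. ∎

### A.6 Proof of Theorem 4

We compare two mixtures, as in Birgé and Massart (1995) and Robins et al. (2009). Here the perturbations are stationary, so that a constant shift of $\theta$ matches the law of one record exactly.

**Step 1: the direction.** There is $(i,j)\in\{(2,0),(3,0),(0,2),(0,3),(1,1)\}$ with $is_a+js_b=t$ and $K_{ij}\not\equiv0$. If $t=q_as_a$, take $(q_a,0)$. Otherwise, if $t=q_bs_b$, take $(0,q_b)$. In the remaining case, the coordinate with smaller smoothness has order greater than two, and Assumption 3 gives $K_{11}\ne0$. By analyticity, $K_{ij}(\theta^+)\ne0$ at some interior point $\theta^+$ of $\Theta_0$.

Put $k=i+j$. For $\omega\in[0,1]^k$ and a small fixed $\zeta>0$, let

$$v(\omega)=\zeta\Big(0,\ h^{s_a}\sum_{l\le i}\omega_l,\ h^{s_b}\sum_{l>i}\omega_l\Big).$$

Under hypothesis $+$, draw $\omega$ uniformly from the points of $\{0,1\}^k$ with an even number of zeros. Under hypothesis $-$, use those with an odd number. For smooth $f$, repeated use of the fundamental theorem of calculus gives

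$$\mathbb E_+f(v)-\mathbb E_-f(v)=2^{1-k}\zeta^kh^t\int_{[0,1]^k}(\partial_a^i\partial_b^jf)(v(\omega))\,d\omega.\tag{15}$$

**Step 2: the random nuisance functions.** Take a Poisson process of intensity $h^{-d}$ on $\mathbb R^d$, with independent marks $\omega_z$. Retain the points that have no other point within distance $2h$, as in the hard-core process of Matérn (1986). Let $\chi$ be a nonzero smooth function with values in $[0,1]$, supported in the unit ball. Set

$$V(x)=\sum_{z\text{ retained}}v(\omega_z)\,\chi\big((x-z)/h\big).$$

The summands have disjoint supports. Derivatives of order $l$ of the two nonzero coordinates are $O(\zeta h^{s_a-l})$ and $O(\zeta h^{s_b-l})$. For small $\zeta$, these coordinates therefore lie in the required Hölder classes for all $h\le1$.

The value $V(x)$ depends only on the marked points within $3h$ of $x$. It has the law of $Mv(\omega)$, where $M\in[0,1]$ is independent of $\omega$, the law of $M$ does not depend on $x$ or $h$, and $\mathbb EM^k>0$.

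Define $\bar\Phi_\pm(\theta)=\mathbb E_\pm\Phi(\theta+V(x))$, which does not depend on $x$. Both maps converge to $\Phi$ in $C^2$ near $\theta^+$ as $h\to0$. By (15),

$$\bar\Phi_+(\theta^+)-\bar\Phi_-(\theta^+)=c_0h^t\{\partial_a^i\partial_b^j\Phi(\theta^+)+o(1)\},\qquad c_0=2^{1-k}\zeta^k\,\mathbb EM^k.$$

The inverse function theorem provides $\theta^-$ with $\bar\Phi_-(\theta^-)=\bar\Phi_+(\theta^+)$ and

$$|\theta^--\theta^+|\le Ch^t,\qquad\beta^--\beta^+=c_0h^t\{K_{ij}(\theta^+)+o(1)\}.\tag{16}$$

Under hypothesis $\pm$, give each data set uniform covariates and the parameter $\theta^\pm+V(x)$, using independent copies of $V$. For small $h$, every realization satisfies Assumption 4.

**Step 3: the hypotheses are close.** Condition on all covariates. Join two records of the same data set if their covariates are within $6h$. Under either mixture, different connected components are independent. An isolated record has the same law under both, by the choice of $\theta^-$.

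Consider a component of $\ell\ge2$ records. The probability of any of its $4^\ell$ response patterns is the expectation of a product of $\ell$ cell probabilities, and is at least $c^\ell$. Replacing $\theta^-$ by $\theta^+$ changes it by at most $C\ell h^t$. Given the Poisson locations, it involves at most $\ell$ marks. By (15), switching the law of one mark changes it by at most $C\ell^3h^t$.

The two probabilities of each pattern thus differ by at most $C\ell^4h^t$. The chi-squared divergence for the component, and hence its Kullback–Leibler divergence, is at most $C^\ell h^{2t}$.

Counting spanning trees, the expected number of components of size $\ell$ in one data set is at most

$$\binom n\ell\ell^{\ell-2}(Ch^d)^{\ell-1}\le n\,(C'nh^d)^{\ell-1}.$$

If $nh^d$ is below a small constant, summing over $\ell\ge2$ and over data sets gives

$$\mathrm{KL}\le CDn^2h^{d+2t}.$$

Take $h=c_1(Nn)^{-1/(2t+d)}$. The condition $N\ge n^{2t/d}$ gives $nh^d\le c_1^d$. For small $c_1$, the divergence is at most $1/8$, so the total variation distance is at most $1/4$. By (16), the two values of $\beta_0$ differ by at least $ch^t$. Any estimator therefore errs by at least half this gap with probability at least $3/8$ under one of the mixtures. This proves (7).

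If $j=0$, all the $b_k$ equal the constant $b^\pm$. If $b$ is also the propensity score, it is the first coordinate of $\Phi$. The identity $\bar\Phi_-(\theta^-)=\bar\Phi_+(\theta^+)$ then forces $b^-=b^+$, so this constant may be revealed. ∎

### A.7 Proof of Proposition 3

*Lower bound.* Here $t=2s$. Comparing two constant parameters whose values of $\beta$ differ by $cN^{-1/2}$ gives the first term. If $N<n^{4s/d}$, that term dominates. Otherwise Theorem 4 gives the second. By (9), $K_{20}\ne0$ whenever $\beta\ne0$, so the construction works at any interior value of the propensity score.

*Upper bound.* We use a projection version of the estimator of Mantel and Haenszel (1959). Let $P_h$ be the $L^2$ projection onto piecewise polynomials of degree $\lceil s\rceil-1$ on cubes of side $h$, with kernel $k_h$. In each data set compute

$$\frac1{n(n-1)}\sum_{i\ne j}k_h(X_i,X_j)\,W_iY_i\,(1-W_j)(1-Y_j).$$

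Let $\hat S_1$ be its average over data sets. Define $\hat S_0$ in the same way with $Y$ replaced by $1-Y$.

We have $\sup_x\int|k_h(x,x')|\,dx'\le C$ and $\iint k_h^2\le Ch^{-d}$. Hoeffding's variance formula gives

$$\operatorname{Var}\hat S_0+\operatorname{Var}\hat S_1\le C\{N^{-1}+(Nnh^d)^{-1}\}.$$

Write $p_{wy}(x)$ for the cell probabilities in one data set and $f$ for its covariate density. The quadratic form $\mathfrak q(p)=p_{11}p_{00}-\exp(\beta_0)\,p_{10}p_{01}$ vanishes at every $p(x)$. The mean of $\hat S_1-\exp(\beta_0)\hat S_0$ is the average over data sets of $\int\mathfrak q(P_h(fp))$.

If $s>1$, then $fp$ is Hölder of order $s$, and orthogonality gives

$$\int\mathfrak q(P_h(fp))=-\int\mathfrak q\big(fp-P_h(fp)\big)=O(h^{2s}).$$

If $s\le1$, then on each cube $P_h(fp)=\bar f\bar p$, where $\bar f$ is the mean of $f$ and $\bar p$ is the $f$-weighted mean of $p$. Taking conditional expectations within the cube gives $\mathfrak q(\bar p)=-\mathbb E\,\mathfrak q(p(X)-\bar p)=O(h^{2s})$. In both cases $\mathbb E\hat S_0\ge c$ for small $h$.

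Let $\hat\beta$ minimize $|\hat S_1-\exp(\beta)\hat S_0|$ over the range of $\beta$ in $\Theta_0$. Then

$$|\exp\hat\beta-\exp\beta_0|\ \mathbb E\hat S_0\le2|\hat S_1-\exp(\beta_0)\hat S_0|+C|\hat S_0-\mathbb E\hat S_0|.$$

The mean squared error is therefore at most $C\{h^{4s}+N^{-1}+(Nnh^d)^{-1}\}$. Taking $h=1/\lceil C(Nn)^{1/(4s+d)}\rceil$ proves the claim. ∎
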